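# BOUNDED SAMPLING DENSITIES IN DIRECTIONAL LOG-DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider the exponential family on $S^{p-1}$, $p\ge3$, generated by the $N$ spherical harmonics of degree at most $m$, the constant included. Let $m\ge(p-1)^{3/2}+1$, and let the observations have a density bounded away from zero and infinity. We prove that the sufficient statistic has a bounded density if and only if the sample size is at least $mN/(p-1)$. On the ordinary sphere this is $m(m+1)^2/2$, for every $m\ge4$. Exact thresholds are also found for a density in $L^\rho$, $2\le\rho<\infty$, and, under uniformity, for integrability of powers of the characteristic function. For fixed $p$ and large $m$, the sample size from which the maximum likelihood estimator has a locally bounded density is of order $mN$.

*AMS 2020 subject classifications.* Primary 62H11, 62E15; Secondary 62G07, 42B20.
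*Keywords.* Maximum likelihood, oscillatory integrals, random flights, spherical harmonics, sufficient statistic.

## 1. INTRODUCTION

Exact inference for directions began with random flights. Kluyver (1906) and Rayleigh (1919) found the distribution of a sum of independent uniform unit vectors, and Fisher (1953) based inference for the von Mises-Fisher model on this sum. Beran (1979) enlarged the model by admitting spherical harmonics of higher degree. Huh, Kim, Koo and Park (2004) let the degree $m$ grow and obtained minimax rates for the resulting log-density estimator. Among its merits they count the availability of classical likelihood inference.

Part of that theory concerns the density of the sufficient statistic. The local limit theorem requires this density to be bounded from some sample size on (Bhattacharya and Ranga Rao, 1976). The saddlepoint formula of Barndorff-Nielsen (1983) can have bounded relative error on compact sets only if the density of the estimator is locally bounded. We ask how many observations these properties require.

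Write $N$ for the number of harmonics of degree at most $m$. A density exists once there are as many observations as parameters, but boundedness takes many more. For $p\ge3$, $m\ge(p-1)^{3/2}+1$ and a parent density bounded away from zero and infinity, the exact requirement for the sufficient statistic is $n\ge mN/(p-1)$. For the estimator we determine the requirement as $m\to\infty$ to within a factor of three, and the factor tends to one as $p$ increases.

The closest earlier results concern Tarry's problem, which asks for the integrability exponent of the characteristic function of the monomials of degree at most $m$ on a cube. It was solved in one variable by Arkhipov *et al.* (1979), for quadratics by Mockenhaupt (1996), and in two variables by Basu *et al.* (2021). Bi and Sun (2026) give a lower bound in every dimension. The sphere has a different answer. In two variables the exponent is $mN/3+2$, with $N$ the number of monomials, whereas on $S^2$ we obtain $mN/2+1$. Moreover, this exponent does not settle our question, since the density becomes bounded while its Fourier integral still fails to converge absolutely. For general results on the regularity gained by convolving polynomial maps, see Glazer and Hendel (2019). We know of no earlier determination of the spherical thresholds for any $m\ge2$ and $p\ge3$.

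The proofs use the stationary set estimate of Basu *et al.* (2021), the two-ends reduction of Wolff (1995), and the Yomdin-Gromov lemma. Our use of jet determinants in adapted coordinates is close in spirit to Gressman (2019). The main new step is a volume bound for spherical polynomials that are small in two separated places. Together with conformal magnification, it shows that in the stated range the thresholds are set by samples falling into one small cap.

Section 2 describes the model and the magnification of a cap. The thresholds are stated in Section 3 and proved in Section 4.

## 2. THE MODEL AND ITS CONFORMAL STRUCTURE

Put $d=p-1\ge2$ and let $\mu$ be the uniform probability on $S^d$. Let $\mathcal V$ be the space of restrictions to $S^d$ of real polynomials of degree at most $m$, where $m\ge1$. Its dimension is

$$N=N_m=\binom{m+d}{d}+\binom{m+d-1}{d}.$$

Let $Y(\omega)\in\mathbb R^{N-1}$ list an orthonormal basis of the harmonics of degrees $1,\dots,m$. The directional exponential family is

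$$f(\omega;\beta)=\exp\{s(\omega;\beta)-\psi(\beta)\},\qquad s(\omega;\beta)=\beta\cdot Y(\omega),\quad \beta\in\mathbb R^{N-1},$$

where $\psi$ is the normalizing term. We abbreviate $s(\cdot\,;\beta)$ to $s(\beta)$. Each $F\in\mathcal V$ is uniquely $s(\beta)+c$, and we set $dF=d\beta\,dc$.

### 2.1. Sampling distributions

For a random sample $X_1,\dots,X_n$ from a density $f$, the sufficient statistic is $T_n=\sum_jY(X_j)$. Under uniformity its characteristic function is $\varphi^n$, where

$$\varphi(\beta)=\int e^{is(\omega;\beta)}\,d\mu(\omega).$$

The tangential derivatives of $Y$ span $\mathbb R^{N-1}$. For $n\ge N-1$ the analytic map $T_n$ is therefore a submersion somewhere, hence almost everywhere, and $T_n$ has a Lebesgue density.

The maximum likelihood estimator $\beta_{\rm ml}$ exists exactly when $T_n/n$ is interior to the convex hull of $Y(S^d)$. It then solves $\nabla\psi(\beta)=T_n/n$, and $\nabla\psi$ is a diffeomorphism onto that interior (Brown, 1986). By the law of $\beta_{\rm ml}$ we mean its law on the event that it exists.

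### 2.2. Magnifying a cap

Let $B(z,r)=\{\omega\in S^d:|\omega-z|\le r\}$. For $0<r\le1$, take orthonormal coordinates in which $z$ is the last basis vector, and define

$$\pi_{z,r}(x)=\frac{(2rx,\ 1-r^2|x|^2)}{1+r^2|x|^2},\qquad x\in\mathbb R^d .$$

This map is conformal, multiplies lengths by $2r/(1+r^2|x|^2)$, and satisfies

$$|\pi_{z,r}(x)-z|^2=\frac{4r^2|x|^2}{1+r^2|x|^2}. \tag{2.1}$$

In particular the preimage of $B(z,r)$ lies in the unit ball.

Let $\mathcal W$ be the span of all products of $m$ factors taken from $1,x_1,\dots,x_d,|x|^2$. Then

$$(\Lambda_{z,r}F)(x)=(1+r^2|x|^2)^mF(\pi_{z,r}(x))$$

defines an isomorphism from $\mathcal V$ onto $\mathcal W$. If $\mathcal H_k$ denotes the homogeneous polynomials of degree $k$ on $\mathbb R^d$, then

$$\mathcal W=\bigoplus_{k=0}^m\mathcal H_k\ \oplus\ \bigoplus_{k=0}^{m-1}|x|^{2(m-k)}\mathcal H_k . \tag{2.2}$$

Fix a homogeneous basis containing $1$ and $|x|^{2m}$, and declare it orthonormal. Its degrees are symmetric about $m$, so they sum to $mN$. Since $\Lambda_{z,r}F(x)=\Lambda_{z,1}F(rx)$ and rotations preserve $dF$,

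$$|\det\Lambda_{z,r}|=c\,r^{mN}, \tag{2.3}$$

with $c$ independent of $z$ and $r$. The same formula, with another constant, holds for the isomorphism $\beta\mapsto\Lambda_{z,r}\{s(\beta)-s(z;\beta)\}$ onto $\mathcal W_0=\{P\in\mathcal W:P(0)=0\}$.

We also need two-point interpolation. The $k$-jet of a function at a point is its list of Taylor coefficients of order at most $k$. For distinct $\xi_1,\xi_2\in\mathbb R^d$, the map

$$P\longmapsto(\text{$m$-jet of $P$ at }\xi_1,\ \text{$(m-1)$-jet of $P$ at }\xi_2) \tag{2.4}$$

is an isomorphism from $\mathcal W$ onto $\mathbb R^N$. Indeed, $\mathcal W$ is translation invariant, so take $\xi_1=0$. If $P$ is in the kernel, then by (2.2) the polynomial $|x|^{2m}P(x/|x|^2)$ has degree at most $m-1$. Its $(m-1)$-jet vanishes at $\xi_2/|\xi_2|^2$, so $P=0$.

## 3. THRESHOLD RESULTS

We write $A\ll B$ when $A\le CB$, and $A\asymp B$ when also $B\ll A$. Constants may depend on $p,m,n$, on $f$ and on fixed exponents, but never on the scales and centres being summed over. Define

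$$n_*=\frac{mN}{p-1}.$$

Our condition on the degree is

$$m\ge(p-1)^{3/2}+1, \tag{3.1}$$

which on $S^2$ means $m\ge4$.

**THEOREM 3.1.** *Suppose that (3.1) holds, or that $p=3$ and $m\ge1$. For $q>0$, $\int|\varphi(\beta)|^q\,d\beta<\infty$ if and only if $q>n_*+1$.*

Fourier inversion thus gives a bounded density for $n>n_*+1$. The next theorem, our main result, gives the exact threshold.

**THEOREM 3.2.** *Suppose that (3.1) holds and $M_1^{-1}\le f\le M_1$ for some $M_1$.*

(i) *$T_n$ has a bounded density if and only if $n\ge n_*$.*

(ii) *For $2\le\rho<\infty$, $T_n$ has a density in $L^\rho$ if and only if $n>(1-1/\rho)n_*+1/\rho$.*

*Both conditions on $n$ are necessary for every $m\ge1$.*

Some restriction on the degree is needed for sufficiency. When $p=3$ and $m=1$ we have $n_*=2$, but a uniform two-step flight has density proportional to $1/|t|$ near the origin. We do not claim that (3.1) is the weakest possible restriction. For $m=2$ and $m=3$ on $S^2$, the two theorems leave boundedness undecided only at $n=9,10$ and $n=24,25$, respectively.

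Because (i) includes the endpoint, it also gives an exact answer for unbounded parent densities.

**THEOREM 3.3.** *Suppose that (3.1) holds and that $n_*$ is an integer, as it always is when $p=3$. Let $1\le\kappa\le\infty$. Then $T_n$ has a bounded density for every density $f\in L^\kappa(S^{p-1})$ if and only if $n(1-1/\kappa)\ge n_*$.*

The singularities used to prove necessity in Theorem 3.2 lie on the boundary of the range of $T_n$, where the estimator does not exist. For large $m$ there are interior singularities at comparable sample sizes. Put

$$n_0=N_{\lceil m/2\rceil},\qquad n_1=n_*-\frac1d\binom{m+d}{d+1}-(m-1)n_0 .$$

**THEOREM 3.4.** *If $f$ is bounded away from zero and $n_0\le n<n_1$, then the law of $\beta_{\rm ml}$ does not have a locally bounded density.*

Let $n_{\rm ml}$ be the least positive integer such that this law has a locally bounded density for all $n\ge n_{\rm ml}$. Since $N\sim2m^d/d!$, Theorems 3.2 and 3.4 give its order.

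**COROLLARY 3.1.** *Fix $p\ge3$ and let $M_1^{-1}\le f\le M_1$. As $m\to\infty$,*

$$\Big\{1-\frac1{2p}-\frac{p-1}{2^{p-1}}+o(1)\Big\}\,n_*\le n_{\rm ml}\le\lceil n_*\rceil .$$

*The limiting constant on the left is at least $1/3$. Thus $n_{\rm ml}$ has order $m^p$, although the number of parameters has order $m^{p-1}$.*

The exact leading constant of $n_{\rm ml}$ remains open. Huh *et al.* (2004) take $n$ of order $m^{2\nu+p-1}$ with $\nu>(p-1)/2$, so their estimator is eventually above the threshold.

## 4. PROOFS

A semialgebraic set or map has *bounded complexity* if the number and degrees of the polynomials defining it are $\ll1$. Bounded complexity is preserved by first-order definitions and semialgebraic choice, and it bounds the number of connected components. A semialgebraic map is $C^1$ outside a set of lower dimension. See van den Dries (1998) for these facts.

We use the Yomdin-Gromov lemma in the following form (Gromov, 1987; Pila and Wilkie, 2006; Burguet, 2008). *For fixed $k$, a set of bounded complexity and dimension $j$ in a fixed cube is the union of the images of $O(1)$ maps on $(0,1)^j$, each with $C^k$ norm $O(1)$.*

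Dyadic numbers are integer powers of $2$, and $|A|$ denotes the Lebesgue measure of a set $A$. For $U\subset S^d$ and $F\in\mathcal V$ put

$$\sigma_U(F)=\sup_c\mu\big(U\cap\{|F-c|\le1/2\}\big).$$

The first lemma is Theorem 1.1 of Basu *et al.* (2021) with a weight, and the proof is theirs.

**LEMMA 4.1.** *If $U$ has bounded complexity, then $|\int_Ue^{iF}d\mu|\ll\sigma_U(F)$ for $F\in\mathcal V$.*

PROOF. Let $S(c)=\mu(U\cap\{|F-c|\le1/2\})$. By Fubini's theorem,
$$\int S(c)e^{ic}dc=2\sin(1/2)\int_Ue^{iF}d\mu .$$
In stereographic coordinates $S$ is a parametric integral of a semialgebraic function. By Theorem 1.3 of Cluckers and Miller (2011), it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, jointly in $c$, $F$ and the coefficients defining $U$. It therefore has $O(1)$ intervals of monotonicity, and its total variation is $\ll\sup S$. Now integrate by parts. $\square$

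Below, $J^k$ denotes the $k$-jet at the origin and $e_d$ the last coordinate vector of $\mathbb R^d$.

**LEMMA 4.2.** *Let $Q\subset[-1,1]^d$ be a closed cube, $P\in\mathcal W$, $0<\tau\le1$ and $L=\log(2/\tau)$. Suppose that $E=Q\cap\{|P|\le2^m\}$ has $|E|\ge\tau$. Then there are a dyadic $w$ with $\tau\ll w\le2$ and a polynomial map $\gamma:\mathbb R^{d-1}\to\mathbb R^d$, of degree at most $m+1$ and with coefficients $O(1)$, such that $\Phi(u,t)=\gamma(u)+wte_d$ satisfies*

$$\Phi(0)\in Q,\qquad|\det D\Phi(0)|\gg\tau/L,\qquad|J^{m+1}(P\circ\Phi)|\ll1. \tag{4.1}$$

PROOF. Each line parallel to $e_d$ meets $E$ in $O(1)$ intervals. The length of the longest one, as a function of $x'\in[-1,1]^{d-1}$, thus has integral $\gg\tau$. Lengths below a small multiple of $\tau$ contribute at most half of this integral. Hence, for one of $O(L)$ dyadic values $w\gg\tau$, the set $A$ on which the length is at least $w$ has $w|A|\gg\tau/L$.

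For $x'\in A$ let $y(x')$ be the least $y$ with $\{x'\}\times[y,y+w]\subset E$, and write
$$P(x',y(x')+wt)=\sum_{j=0}^{2m}g_j(x')t^j .$$
This polynomial is bounded by $2^m$ on $[0,1]$, so $|g_j|\ll1$. Apply the Yomdin-Gromov lemma, with $k=m+1$, to the graph of $(y,g_0,\dots,g_{2m})$ over $A$. The $x'$-components of the resulting maps cover $A$. One of them, $\chi$, therefore has Jacobian $\gg|A|$ in absolute value at some point, which we translate to $u=0$.

Let $\gamma$ be the Taylor polynomial of degree $m+1$ of $(\chi,y\circ\chi)$. Then $\det D\Phi(0)=w\det D\chi(0)$, and $P\circ\Phi$ has the same $(m+1)$-jet as $\sum_j g_j(\chi(u))t^j$. This proves (4.1). $\square$

Divide $[-1,1]^d$ into a fixed grid of congruent closed cubes. Constants may depend on the grid. Let $\mathcal A_\tau$ be the set of $P\in\mathcal W$ for which there are two disjoint grid cubes with $|Q_i\cap\{|P|\le2^m\}|\ge\tau$, $i=1,2$. Define

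$$a=\sum_{k=m-1}^{m}\Big\{\binom{k+d}{d+1}+\binom{k+d-1}{d-1}\Big\}.$$

**LEMMA 4.3.** *Fix $b>a$. If $\ell_1,\dots,\ell_j$ are orthonormal linear functionals on $\mathcal W$, where $0\le j\le d$, then*

$$\big|\{P\in\mathcal A_\tau:|\ell_i(P)|\le\epsilon\text{ for }i\le j\}\big|\ll\epsilon^j\tau^{-b},$$

*uniformly in the functionals, in $\epsilon>0$ and in $0<\tau\le1$.*

PROOF. Fix the cubes $Q_1,Q_2$ and the corresponding widths $w_1,w_2$ of Lemma 4.2. There are $O(L^2)$ choices. Let $\mathcal A$ consist of those $P$ that obey the inequalities on the $\ell_i$ and admit maps $\gamma_1,\gamma_2$ as in that lemma. This set has bounded complexity. Choose the $\gamma_i$ as functions of $P$ of bounded complexity. They are $C^1$ on an open subset of $\mathcal A$ of full measure, on which we now work.

Put $k_1=m$, $k_2=m-1$, $\delta=\tau/L$ and
$$\Theta(P)=\big(J^{k_i}(P\circ\Phi_i),\ J^{k_i}\gamma_i\big)_{i=1,2}.$$
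The map $\Theta$ is bounded. We construct a left inverse of its derivative.

Suppress $i$, and let a dot denote differentiation with respect to $P$ in the direction $G\in\mathcal W$. Since $w$ is fixed, $\dot\Phi=\dot\gamma(u)$. The matrix $D\Phi$ also depends on $u$ alone, and hence so does $\zeta=(D\Phi)^{-1}\dot\gamma$. The chain rule gives

$$J^k(G\circ\Phi)=\{J^k(P\circ\Phi)\}^{\textstyle\cdot}-J^k\{\nabla(P\circ\Phi)\cdot\zeta\}. \tag{4.2}$$

By (4.1), the last term is a linear function of $J^k\zeta$ with bounded coefficients. Also $J^k\dot\gamma=HJ^k\zeta$, where $H$ is multiplication by $D\Phi$ on $k$-jets of maps $\mathbb R^{d-1}\to\mathbb R^d$. The matrix $H$ is bounded and block triangular, with

$$\det H=\{\det D\Phi(0)\}^{\binom{k+d-1}{d-1}}. \tag{4.3}$$

Next consider the bounded square matrix $\mathsf A:G\mapsto(J^{k_i}(G\circ\Phi_i))_{i=1,2}$. It is the map (2.4) at the points $\Phi_i(0)$, followed by a change of variables in each jet. The determinant of (2.4) is bounded away from zero on the compact set $Q_1\times Q_2$. A change of variables acts triangularly on $k$-jets, and its diagonal blocks are the symmetric powers of $D\Phi(0)$. Its determinant is therefore $\det D\Phi(0)$ raised to the power $\sum_{l=1}^k\binom{l+d-1}{d}=\binom{k+d}{d+1}$. Thus

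$$|\det\mathsf A|\gg\delta^{\binom{m+d}{d+1}+\binom{m+d-1}{d+1}}. \tag{4.4}$$

Equation (4.2) says that $\mathsf A=\mathsf B\mathsf H^{-1}D\Theta$, where $\mathsf B$ is bounded and $\mathsf H=\operatorname{diag}(I,H_1,I,H_2)$. So $\mathsf C=\mathsf A^{-1}\mathsf B\mathsf H^{-1}$ is a left inverse of $D\Theta$. By Jacobi's identity, every minor of the inverse of a bounded matrix $X$ is $O(1/|\det X|)$. The Cauchy-Binet formula, (4.3) and (4.4) now show that every minor of $\mathsf C$, of any order, is $O(\delta^{-a})$.

Complete the functionals to orthonormal coordinates $\ell_1,\dots,\ell_N$. Using $\mathsf C$, express $d\ell_{j+1}\wedge\dots\wedge d\ell_N$ through the differentials of the components of $\Theta$. This gives
$$|\mathcal A|\ll\delta^{-a}\sum_I\int_{\mathcal A}|\det D(\ell_1,\dots,\ell_j,\Theta_I)|\,dP,$$
where $I$ runs over sets of $N-j$ components. Each map $(\ell_1,\dots,\ell_j,\Theta_I)$ takes values in a box of volume $O(\epsilon^j)$ and has $O(1)$ isolated points in each fibre. By the area formula each integral is $O(\epsilon^j)$. Finally, $L^2\delta^{-a}\ll\tau^{-b}$. $\square$

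Direct calculation gives
$$n_*-a=\binom{m+d-1}{d}\Big\{\frac{2(m+d)}{d(d+1)}-\frac dm-\frac d{m+d-1}\Big\}.$$
Under (3.1) we have $m(m+d)>d^2(d+1)$, so the first term in braces exceeds $2d/m$. Then $n_*-a>\binom{m+d-2}{d-2}\ge1$. Hence (3.1) implies

$$a<n_*-1\qquad\text{and}\qquad m\ge d+2. \tag{4.5}$$

For dyadic $r\le1$ fix a maximal $r/2$-separated set $Z_r\subset S^d$. It has $\asymp r^{-d}$ points, and every subset of $S^d$ of diameter at most $r/2$ lies in some $B(z,r)$ with $z\in Z_r$.

**LEMMA 4.4.** *Fix $q>0$ and $0<\eta<1$, and take the grid sufficiently fine in terms of $\eta$. Let $R\le1$ be dyadic and let $B_0$ be a cap of radius $\ll R$. If $g\ge0$ is measurable on $\mathcal V$ and unchanged by adding constants, then*

$$\int\sigma_{B_0}(s(\beta))^q\,g(s(\beta))\,d\beta\ll\sum_{r,z,\tau}\Big(\frac Rr\Big)^{\eta q}r^{dq-mN}\tau^q\int_{\mathcal A_\tau}g(\Lambda_{z,r}^{-1}P)\,dP .$$

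*Here $r\le R$ and $\tau\le1$ are dyadic, and $z$ runs over the $O((R/r)^d)$ points of $Z_r$ for which $B(z,r)$ meets $B_0$.*

PROOF. Put $E_F=B_0\cap\{|F|\le1\}$. If $|c-c_0|\le1/2$, then $\{|s-c_0|\le1/2\}\subset\{|s-c|\le1\}$. Integrating over the constant term therefore bounds the left side by $\int_{\mathcal V}\mu(E_F)^qg(F)\,dF$.

Given $F$ with $\mu(E_F)>0$, choose a dyadic $r\le R$ and $z\in Z_r$ maximizing $r^{-\eta}\mu(E_F\cap B(z,r))$. The maximum exists because $\eta<d$. Write $E=E_F\cap B(z,r)$. Comparison with scale $R$ gives $\mu(E_F)\ll(R/r)^\eta\mu(E)$.

Comparison with a dyadic scale $r'<r$ shows that a set of diameter at most $r'/2$ carries at most the fraction $(r'/r)^\eta$ of $\mu(E)$. The map $\pi_{z,r}$ is $2r$-Lipschitz. For a sufficiently fine grid, the image of a cube together with its neighbours therefore carries at most half of $\mu(E)$.

Take the cube whose image carries most of $\mu(E)$, and then the heaviest cube disjoint from it. Each meets $\pi_{z,r}^{-1}(E)$ in Lebesgue measure $\gg r^{-d}\mu(E)$. On this preimage $|\Lambda_{z,r}F|\le2^m$. Thus, for some dyadic $\tau\le1$,
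$$\Lambda_{z,r}F\in\mathcal A_\tau\qquad\text{and}\qquad\mu(E_F)\ll(R/r)^\eta r^d\tau .$$
Sum over $(r,z,\tau)$ and change variables by (2.3). $\square$

### 4.1. Proof of Theorem 3.1

If $p=3$ and $m=1$, then $\varphi(\beta)=\sin(\sqrt3|\beta|)/(\sqrt3|\beta|)$ on $\mathbb R^3$, and the assertion is immediate. For $p=3$ and $m=2,3$, the pair $(a,n_*)$ equals $(10,9)$ and $(21,24)$. In view of (4.5), all remaining cases have $a\le n_*+1$ and $2m>d$.

*Sufficiency.* Let $q>n_*+1$ and choose $a<b<q$. Use Lemma 4.1, Lemma 4.4 with $R=1$, $B_0=S^d$ and $g=1$, and Lemma 4.3 with $j=0$. We obtain
$$\int|\varphi|^q\,d\beta\ll\sum_{r,\tau}r^{d(q-n_*-1)-\eta q}\,\tau^{q-b},$$
which is finite for small $\eta$.

*Necessity.* Since $|\varphi|\le1$, it suffices to treat $q=n_*+1$. Put $w_r(x)=(1+r^2|x|^2)^{-1}$. For $P\in\mathcal W_0$,
$$I_r(P):=r^{-d}\int\exp(i\Lambda_{z,r}^{-1}P)\,d\mu=c_d\int e^{iPw_r^m}w_r^d\,dx ,$$
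with $c_d>0$. Let $P_0=|x|^{2m}$, and let $v(x)$ list the values of the basis of $\mathcal W_0$. Take a smooth probability density $\chi$ supported in the unit ball of $\mathcal W_0$, with characteristic function $\hat\chi$. Then
$$\int I_r(P_0+\epsilon P)\chi(P)\,dP=c_d\int e^{iP_0w_r^m}\hat\chi(\epsilon w_r^mv)\,w_r^d\,dx .$$
As $|v(x)|\ge|x|^{2m}$, the integrand has modulus at most $C_\epsilon(1+w_r|x|^2)^{-d}w_r^d\le C_\epsilon(1+|x|^2)^{-d}$. As $r\to0$, the right side therefore tends to

$$c_d\int e^{i|x|^{2m}}\hat\chi(\epsilon v(x))\,dx. \tag{4.6}$$

By homogeneity $|(x\cdot\nabla)v|\le2m|v|$, so $(x\cdot\nabla)\{\hat\chi(\epsilon v(x))\}$ is bounded uniformly in $\epsilon$. One radial integration by parts bounds the part of (4.6) over $|x|>A$ by $O(A^{d-2m})$, uniformly in $\epsilon$. As $\epsilon\to0$, (4.6) thus tends to a positive multiple of
$$\int_0^\infty e^{it^{2m}}t^{d-1}dt=\frac1{2m}\Gamma\Big(\frac d{2m}\Big)e^{i\pi d/(4m)}\ne0 .$$
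Fix a small $\epsilon$, and let $\mathcal O$ be the $\epsilon$-ball about $P_0$ in $\mathcal W_0$. Hölder's inequality gives $\int_{\mathcal O}|I_r|^qdP\gg1$ for all small $r$.

Let $\mathcal O_{z,r}$ be the set of $\beta$ with $\Lambda_{z,r}\{s(\beta)-s(z;\beta)\}\in\mathcal O$. By the statement following (2.3),
$$\int_{\mathcal O_{z,r}}|\varphi|^q\,d\beta\gg r^{dq-mN}=r^d .$$
Every $P\in\mathcal O$ has $P(0)=0$, and $P(x)\ge|x|^{2m}/2$ for $|x|\ge1$. So for $\beta\in\mathcal O_{z,r}$ all minimizers of $s(\beta)$ lie within $2r$ of $z$, and $\max s(\beta)-\min s(\beta)\asymp r^{-2m}$. The sets $\mathcal O_{z,r}$, with $r$ dyadic and $z\in Z_r$, consequently have bounded overlap. Each small scale contributes $\gg1$, and the integral diverges.

### 4.2. Proof of Theorem 3.2

The law of $T_n$ lies between $M_1^{-n}$ and $M_1^n$ times its law under uniformity, so take $f=1$. Let $\rho'$ be the exponent conjugate to $\rho\in[2,\infty]$. The harmonics of degree one in $T_n$ determine $\bar X=n^{-1}\sum_j X_j$, and

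$$1-|\bar X|^2=\frac1{2n^2}\sum_{j,k}|X_j-X_k|^2. \tag{4.7}$$

*Necessity.* Suppose that $T_n$ has a density $h$. Then $n\ge2$, because $d<N-1$. Consider the event that all $X_j$ lie in $B(z,r)$ and $|X_1-X_2|\ge r/2$. It has probability $\gg r^{dn}$. Let $K_{z,r}$ be its image under $T_n$.

Let $F_1,\dots,F_{N-1}$ be the images under $\Lambda_{z,1}^{-1}$ of the homogeneous basis of $\mathcal W_0$, and let $o_l$ be the degree of the $l$-th basis element. The sums $\sum_jF_l(X_j)$ are affine coordinates for $T_n$, with absolute Jacobian independent of $z$, and

$$|F_l|\ll r^{o_l}\quad\text{on }B(z,r). \tag{4.8}$$

Hence $|K_{z,r}|\ll r^{mN}$ and $\|h\|_\infty\gg r^{d(n-n_*)}$. Letting $r\to0$ proves necessity in (i).

By (4.7) and $|\bar X-z|\le r$, the sets $K_{z,r}$ with $r$ dyadic and $z\in Z_r$ have bounded overlap. Hölder's inequality on each of them gives
$$\int h^\rho\gg\sum_rr^{-d}\,r^{dn\rho-mN(\rho-1)}.$$
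This diverges when $n\le n_*/\rho'+1/\rho$. Condition (3.1) has not been used.

*A distant observation.* For sufficiency we first measure the effect of one observation lying away from a cluster. Let $r\le R\le1$, and let $U$ lie in a cap of radius $\ll R$, at distance at least $R/2$ from $z$. We claim that for $b>a$,

$$\int_{\mathcal A_\tau}\sigma_U(\Lambda_{z,r}^{-1}P)\,dP\ll\tau^{-b}R^d(r/R)^\alpha,\qquad\alpha=\frac{d(2m-1)}{d+1}. \tag{4.9}$$

By Crofton's formula, a level set of a nonconstant $F\in\mathcal V$ has $(d-1)$-dimensional measure $\ll R^{d-1}$ within the cap. The coarea formula then gives, for each $\lambda>0$,

$$\sigma_U(F)\ll\mu\{y\in U:|\nabla F(y)|\le\lambda\}+R^{d-1}/\lambda, \tag{4.10}$$

where $\nabla F$ is the spherical gradient.

Fix $y=\pi_{z,r}(x)\in U$, so that $|x|\ge1/4$ by (2.1). For $v\in\mathbb R^d$ consider
$$P_v(\xi)=|\xi|^{2m-2}\Big(v\cdot\xi-\frac{v\cdot x}{|x|^2}|\xi|^2\Big)\in\mathcal W .$$
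We have $\|P_v\|\ll|v|$, $P_v(x)=0$ and $|\nabla P_v(x)|=|x|^{2m-2}|v|$. Conformality and (2.1) yield
$$|\nabla(\Lambda_{z,r}^{-1}P_v)(y)|=\frac1{2r}\Big(\frac{|y-z|}{2r}\Big)^{2m-2}|v| .$$
Thus all $d$ singular values of $P\mapsto\nabla(\Lambda_{z,r}^{-1}P)(y)$ are $\gg R^{-1}(R/r)^{2m-1}$. A gradient of size at most $\lambda$ therefore forces $d$ orthonormal functionals of $P$ to be $O(\lambda R(r/R)^{2m-1})$.

By (4.10), Fubini's theorem and Lemma 4.3 with $j=d$, the left side of (4.9) is
$$\ll\tau^{-b}R^d\big[\{\lambda R(r/R)^{2m-1}\}^d+(\lambda R)^{-1}\big].$$
The choice $\lambda R=(R/r)^\alpha$ proves (4.9).

Now let $R\le1$ be dyadic, and let $U,U'$ be at distance at least $R$ from each other inside a cap $B_0$ of radius $\ll R$. Put $g=\min(\sigma_U,\sigma_{U'})$. For each $z$, (4.9) applies to at least one of the two sets.

Let $q\ge n_*-1$. By (4.5) we may take $a<b<q$, and we have $\alpha>2d$. Lemma 4.4 gives

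$$\int\sigma_{B_0}^q\,g\,d\beta\ll R^{d(q+1)-mN}\sum_{r\le R}\Big(\frac rR\Big)^{d(q-n_*-1)+\alpha-\eta q}\sum_\tau\tau^{q-b}\ll R^{d(q+1)-mN}, \tag{4.11}$$

because the exponent of $r/R$ is at least $\alpha-2d-\eta q$, which is positive for small $\eta$.

*Sufficiency.* Assume $n\ge n_*/\rho'+1/\rho$. Use the nested half-open dyadic cubes of $\mathbb R^p$. For a sample whose points are not all equal, let $R\le1$ be the largest dyadic number such that two of the cubes of side $R$ containing sample points have disjoint closures. Let $U_j$ be the intersection with $S^d$ of the cube of side $R$ containing $X_j$.

The resulting boxes $\mathbf U=U_1\times\dots\times U_n$ partition $(S^d)^n$ up to a null set. In a box of size $R$, two factors are at distance at least $R$. By maximality, all factors lie in a cap $B_0$ of radius $\ll R$. There are $\ll R^{-d}$ boxes of size $R$.

The image under $T_n$ of $\mu^n$ restricted to $\mathbf U$ has Fourier transform
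$$\varphi_{\mathbf U}(\beta)=\prod_j\int_{U_j}e^{is(\beta)}d\mu .$$
Form $g$ from the two separated factors. Lemma 4.1 gives $|\varphi_{\mathbf U}|\ll\sigma_{B_0}^{n-1}g$, and $g\ll R^d$. Our assumption on $n$ says precisely that $(n-1)\rho'\ge n_*-1$. Therefore (4.11) applies, and
$$\int|\varphi_{\mathbf U}|^{\rho'}d\beta\ll R^{d(\rho'-1)}\int\sigma_{B_0}^{(n-1)\rho'}g\,d\beta\ll R^{dn\rho'-mN}.$$
By the Hausdorff-Young inequality, this image measure has a density $h_{\mathbf U}$ with
$$\|h_{\mathbf U}\|_\rho\ll R^{d(n-n_*/\rho')}.$$

On a box of size $R$, (4.7) gives $1-|\bar X|^2\asymp R^2$, and every $X_j$ is within $O(R)$ of $\bar X$. A value of $T_n$ is thus compatible with only $O(1)$ boxes, all sizes taken together. For $h=\sum_{\mathbf U} h_{\mathbf U}$ we conclude that
$$\|h\|_\infty\ll\sup_{R\le1}R^{d(n-n_*)}\quad(\rho=\infty),\qquad\int h^\rho\ll\sum_{R\le1}R^{d\rho(n-n_*/\rho'-1/\rho)}\quad(\rho<\infty).$$
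These are finite under the conditions in (i) and (ii), respectively.

### 4.3. Proof of Theorem 3.3

Let $C$ bound the density of $T_{n_*}$ under uniformity, and suppose $n(1-1/\kappa)\ge n_*$. If $n=n_*$, then $\kappa=\infty$ and the density is at most $C\|f\|_\infty^n$.

Otherwise put $\kappa_0=n/(n-n_*)\le\kappa$. The product $\prod_jf(\omega_j)$ is the geometric mean of the products $\prod_{j\in J}f(\omega_j)^{\kappa_0}$ over all $J\subset\{1,\dots,n\}$ of size $n-n_*$. For a Borel set $K$, Hölder's inequality and symmetry give
$$P_f(T_n\in K)\le\int 1_K\Big(\sum_jY(\omega_j)\Big)\prod_{j>n_*}f(\omega_j)^{\kappa_0}\,d\mu^n\le C|K|\,\|f\|_{\kappa_0}^n .$$
In the last step we integrated first over $\omega_1,\dots,\omega_{n_*}$.

Conversely, suppose $n(1-1/\kappa)<n_*$. Choose $u\ge0$ such that $f\propto|\omega-z|^{-u}$ belongs to $L^\kappa$ and $n(d-u)<mN$. The whole sample lies in $B(z,r)$ with probability $\gg r^{n(d-u)}$. By (4.8), $T_n$ then lies in a set of volume $\ll r^{mN}$. Letting $r\to0$ excludes a bounded density.

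### 4.4. Proof of Theorem 3.4

We first find $N_k$ points of $S^d$ such that the only nonnegative spherical polynomial of degree at most $2k$ vanishing at all of them is zero. Write $N_{k,d}$ to display the dimension. One point suffices for $k=0$. On the circle any $2k+1$ distinct points suffice, because zeros of a nonnegative function are at least double.

In general $N_{k,d}=N_{k,d-1}+N_{k-1,d}$. Proceeding by induction, place a configuration for $(k,d-1)$ on the equator $\omega_p=0$. Place a configuration for $(k-1,d)$ off the equator, rotating it if necessary. A nonnegative $F$ vanishing on both configurations vanishes on the equator.

A spherical polynomial that vanishes on the equator is $\omega_p$ times one of lower degree. Indeed, the part not involving $\omega_p$ is divisible by $1-\omega_1^2-\dots-\omega_d^2=\omega_p^2$. Since $F\ge0$, the quotient $F/\omega_p$ also vanishes on the equator. Hence $F=\omega_p^2G$, with $G\ge0$ of degree at most $2k-2$. The second configuration forces $G=0$.

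Take such points $z_1,\dots,z_{n_0}$ with $k=\lceil m/2\rceil$. Fix $z\in S^d$ and put
$$t_0=\sum_{j\le n_0}Y(z_j)+(n-n_0)Y(z).$$
The point $t_0/n$ is interior to the convex hull of $Y(S^d)$. Otherwise a supporting hyperplane would give a nonzero nonnegative element of $\mathcal V$ vanishing at every $z_j$.

Consider the event that $X_j\in B(z_j,r^m)$ for $j\le n_0$ and $X_j\in B(z,r)$ for $j>n_0$. Its probability is $\gg r^{dn+d(m-1)n_0}$. By (4.8), on this event the coordinate $\sum_jF_l(X_j)$ of $T_n$ is within $O(r^{\min(o_l,m)})$ of the same coordinate of $t_0$. From (2.2),
$$\sum_l\min(o_l,m)=mN-\sum_{k=0}^{m-1}(m-k)\binom{k+d-1}{d-1}=mN-\binom{m+d}{d+1}.$$
We thus have boxes $K_r$ shrinking to $t_0$ with
$$P_f(T_n\in K_r)/|K_r|\gg r^{d(n-n_1)}\longrightarrow\infty\qquad(r\to0).$$
Since $\nabla\psi$ is a diffeomorphism, the law of $\beta_{\rm ml}$ has no bounded density on any neighbourhood of $(\nabla\psi)^{-1}(t_0/n)$.
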